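# How Strong Are Finite-Domain Cuts for Graph Coloring?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergman and Hooker bound the chromatic number by giving the colors numerical values and deriving valid inequalities in variables that range over these values. We ask how good the bound becomes when all such inequalities are used, and how the answer depends on the values. For the usual values $0,1,2,\dots$, the cuts and their reflections leave a worst-case ratio of $(\frac12+o(1))\ln n$ between the chromatic number and the bound on $n$-vertex graphs. This is half the worst-case ratio for the fractional chromatic number, which we show to be $(1+o(1))\ln n$. For other values, we impose the cuts in the 0-1 model under every relabeling of the colors. The values $1,\lambda,\lambda^2,\dots$, for fixed $\lambda>1$, then leave a worst-case *additive* error of $(1+o(1))\log_\lambda n$, and a similar formula holds for every increasing log-convex sequence. No fixed sequence makes the error bounded. For every increasing sequence we determine, up to a constant factor, the largest chromatic number of an $n$-vertex graph whose bound is at most 3.

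## 1 Introduction

The names of the colors play no role in a 0-1 model of graph coloring. They do play a role in a finite-domain model, where a variable $x_i$ holds the number assigned to the color of vertex $i$. Different numbers produce a different convex hull and different cuts.

Bergman and Hooker [3] derive such cuts for several families of subgraphs and carry them into the 0-1 model. For equally spaced numbers, they reflect each cut to obtain a bound on the objective function. On odd holes and webs, one cut and its reflection give a better bound than the standard cuts. On the 5-hole, for instance, they give 2.6, while the fractional chromatic number $\chi_f$ is 2.5.

This raises a question about the method itself. If every finite-domain cut were available, how close would the bound come to the chromatic number $\chi$, and could another numbering of the colors bring it closer?

For each domain $v_0<v_1<\cdots$ we define a bound $B_v$ that uses all the cuts and lies between $\chi_f$ and $\chi$. For the usual domain it is the bound given by all cuts and their reflections, rounded up. We fix the domain and let the number $n$ of vertices grow.

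- For *equally spaced* values, the largest ratio $\chi/B_v$ is $(\frac12+o(1))\ln n$. The largest ratio $\chi/\chi_f$ is $(1+o(1))\ln n$. Finite-domain cuts therefore halve the worst-case gap left by all stable set cuts together (Theorem 10).
- For values of *at most exponential growth*, the largest chromatic number compatible with $B_v\le b$ has order $\ln n$ for each fixed large $b$. We find the coefficient asymptotically as $b\to\infty$. For $v_j=j^\alpha$ it is asymptotic to $b/\Gamma(\alpha+2)^{1/\alpha}$ (Theorem 11).
- For *log-convex* values with $v_0=1$, the error $\chi-B_v$ is at most the largest $k$ with $v_k\le n$. This is asymptotically best possible (Theorem 12).
- For *arbitrary* values and each fixed $b\ge3$, we find the order of magnitude of the largest chromatic number compatible with $B_v\le b$. It always tends to infinity (Theorem 13).

These results concern the strength of the cuts. They do not supply a separation algorithm.

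After stating the problem and reviewing earlier work, we relate $B_v$ to the 0-1 model. We then derive cuts from critical subgraphs, which limit the gap. Two families of graphs, one random and one topological, show that the limits are attained. Section 8 combines these ingredients for each type of domain.

## 2 The Problem

A *domain* is an infinite sequence $0\le v_0<v_1<\cdots$. We write
$$\delta_j=v_j-v_{j-1},\qquad \bar v_k=\frac{v_0+\cdots+v_{k-1}}{k}.$$
Let $G=(V,E)$ have $n$ vertices. A proper coloring $c:V\to\{0,\dots,n-1\}$ is represented by the point with $x_i=v_{c(i)}$, and $P_v(G)$ is the convex hull of these points. As in [3], an *$x$-cut* is an inequality $ax\ge\beta$ that is valid for $P_v(G)$.

Let $\mathbf 1$ be the vector of ones, and define
$$m_v(G)=\min_{x\in P_v(G)}\max_i x_i=\max\{\beta \mid ax\ge\beta\text{ is an $x$-cut},\ a\ge0,\ a\mathbf 1=1\}.\tag{1}$$
The two expressions agree by the minimax theorem. The *finite-domain bound* is
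$$B_v(G)=\min\{k\ge1\mid \bar v_k\ge m_v(G)\}.\tag{2}$$
Section 4 shows that this is the least number of colors that the mapped cuts fail to rule out. Let $F_v(b,n)$ be the largest chromatic number of an $n$-vertex graph with $B_v(G)\le b$.

A coloring by arbitrary nonnegative integers can be *compressed* by renumbering its colors $0,1,2,\dots$ in increasing order. No vertex's color increases. Thus any random proper coloring $c$ by nonnegative integers gives
$$m_v(G)\le\max_i\mathbb E\,v_{c(i)}.\tag{3}$$
It also follows that isolated vertices do not affect $m_v$. We may therefore use graphs with at most $n$ vertices in place of graphs with exactly $n$.

## 3 Previous Work

Facets of all-different systems are studied in [3, 4, 15, 16], and a complete description under the inclusion property appears in [7, 16]. These papers treat particular structures. We know of no earlier worst-case analysis of the bound obtained from all the cuts, or of its dependence on the domain.

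The natural benchmark is $\chi_f$, the bound obtained by imposing every valid inequality of the stable set polytope on each color. It is also the bound given by the flow relaxation over exact decision diagrams [6]. Lovász [13] proved that
$$\chi(G)\le(1+\ln n)\chi_f(G).\tag{4}$$
Kneser graphs [14] show that the order $\ln n$ is correct, but with a smaller constant. We have not found the sharp constant for graphs in the literature, and we establish it in Section 6.

The best right-hand side of an $x$-cut with $a\ge0$ is a weighted chromatic sum. Alishahi and Taherkhani [1] show that the ordinary chromatic sum is less than $n\chi_f$, and they use it to rule out graph homomorphisms. Lemma 6 is a weighted form of their inequality for general domains.

Graphs that are nearly bipartite but have large chromatic number go back to Erdős and Hajnal [8]. The construction closest to ours is due to Bogdanov [5]. His graphs have chromatic number at least $d(q-1)+1$, have $q$-colorable balls of radius $r$, and have $O(r^{d-1})$ vertices for fixed $d$ and $q$. We need a different property, namely a random coloring with prescribed tail probabilities, and we need the number of vertices to remain nearly optimal as $d$ grows. The proof techniques we borrow are credited where they are used.

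## 4 The Bound in 0-1 Space

Let $y_{ij}$ indicate that vertex $i$ receives color $j$. An $x$-cut is mapped into 0-1 space by substituting $\sum_jv_jy_{ij}$ for $x_i$. Since colors are interchangeable, the cut remains valid after they are permuted. For $k\le n$ colors this gives the relaxation
$$\begin{aligned}
&\sum_{j=0}^{k-1}y_{ij}=1,\quad y_{ij}\ge0, &&\text{all vertices } i\\
&\sum_{i\in C}y_{ij}\le1, &&\text{all cliques } C\text{ and colors } j\\
&\sum_i a_i\sum_{j=0}^{k-1}v_{\pi(j)}y_{ij}\ge\beta, &&\text{all $x$-cuts and all permutations $\pi$ of } \{0,\dots,k-1\}.
\end{aligned}\tag{5}$$

**Lemma 1** *If $m_v(G)\le t\le\bar v_n$, then $t\mathbf 1\in P_v(G)$.*

*Proof.* Let $ax\ge\beta$ be an $x$-cut. Write $a=a^+-a^-$, where $a^+,a^-\ge0$ have disjoint supports $S^+,S^-$. By (1), some coloring satisfies $a^+x\le t\,a^+\mathbf 1$. Restrict it to $S^+$ and compress it, so that it uses only the lowest $|S^+|$ colors.

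Give the highest $|S^-|$ colors to $S^-$, with larger colors going to larger coefficients of $a^-$. Then $a^-x\ge\bar v_n\,a^-\mathbf 1\ge t\,a^-\mathbf 1$. Give the other vertices distinct colors from the range in between. The resulting coloring shows that $\beta\le ax\le t\,a\mathbf 1$. $\square$

**Lemma 2** *System (5) is feasible if and only if $k\ge B_v(G)$. Moreover, $\chi_f(G)\le B_v(G)\le\chi(G)$.*

*Proof.* If (5) is feasible, averaging over $\pi$ gives $\bar v_k\,a\mathbf 1\ge\beta$ for every $x$-cut. Hence $k\ge B_v(G)$. An optimal coloring is feasible for $k=\chi(G)$, so $B_v(G)\le\chi(G)$.

Suppose that $\chi_f(G)>k$. By linear programming duality, there are weights $a\ge0$ with $a\mathbf 1=1$ under which every stable set has weight less than $1/k$. Every coloring then satisfies
$$ax=v_0+\sum_{j\ge1}\delta_j\sum_{i:\,c(i)\ge j}a_i>v_0+\sum_{j=1}^k\delta_j\Big(1-\frac jk\Big)=\bar v_k,$$
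so $B_v(G)>k$. This proves $\chi_f(G)\le B_v(G)$.

Finally, let $k\ge B_v(G)$ and set every $y_{ij}=1/k$. The clique constraints hold because $k\ge\chi_f(G)$, and the cuts hold by Lemma 1. $\square$

For the domain $v_j=j$, Bergman and Hooker use a variable $z\ge\max_ix_i$. From an $x$-cut they obtain the *reflected cut*
$$(a\mathbf 1)z\ge ax+\beta$$
[3, Theorem 5]. All of their $z$-cuts arise in this way. Their 0-1 relaxation minimizes $\sum_{j<n}w_j$ subject to $y\ge0$, $\sum_jy_{ij}=1$, $\sum_{i\in C}y_{ij}\le w_j$ for cliques $C$, and $1\ge w_0\ge\cdots\ge w_{n-1}\ge0$. In the mapped cuts, $z$ becomes $\sum_jw_j-1$. The next lemma shows that reflection alone is as strong as the full set of permutations for this domain.

**Lemma 3** *Let $v_j=j$ and $\theta(G)=1+2m_v(G)$. When all $x$-cuts and reflected cuts are present, both the minimum of $z+1$ in the finite-domain relaxation and the value of the 0-1 relaxation equal $\theta(G)$. One $x$-cut and its reflection suffice to attain this value, and $B_v(G)=\lceil\theta(G)\rceil$.*

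*Proof.* Write $m=m_v(G)$ and $\theta=\theta(G)$. A cut attaining the maximum in (1) and its reflection give $z\ge ax+m\ge2m$ in either model. Conversely, take $x=m\mathbf 1$ and $z=2m$. Then $x=z\mathbf 1-x\in P_v(G)$ by Lemma 1, which applies because $m\le\bar v_n$ by Lemma 2. So this point satisfies all the cuts.

It remains to lift the point to 0-1 space. Write $\theta=k+f$ with $k=\lfloor\theta\rfloor$, and let $w=(1,\dots,1,f,0,\dots,0)$ have $k$ ones. Let $\omega$ be the clique number. The average color on a largest clique is at least $(\omega-1)/2$, so $\omega\le k$.

Any probability vector $\rho\le w/\omega$ gives a point $y_{ij}=\rho_j$ that satisfies the assignment and clique constraints. One such vector is uniform on the first $\omega$ colors and has mean at most $m$. Another is $w/\theta$, whose mean is $m+f(1-f)/(2\theta)\ge m$. Some convex combination of them has mean $m$ and therefore maps to $(x,z)$.

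The last assertion follows from $\bar v_k=(k-1)/2$. $\square$

For example, rotating an optimal coloring of the 5-hole gives every vertex the mean color $4/5$. Thus $\theta=2.6$, and no further cut of these types improves the bound found in [3]. The agreement between the two relaxations, observed in [3] for cycles and webs, holds for every graph once all the cuts are present.

## 5 Critical Subgraphs

### 5.1 Valid Inequalities

For $1\le k\le\chi(G)$, let $S_k$ be a smallest set of vertices that induces a subgraph of chromatic number at least $k$. Its size $N_k$ is nondecreasing in $k$, and $k\le N_k\le n$.

**Lemma 4** *The inequality*
$$\sum_{i\in S_k}x_i\ge v_0N_k+\sum_{j=1}^{k-1}\delta_jN_{k-j}$$
*is an $x$-cut. Consequently,*
$$(m_v(G)-v_0)N_k\ge\sum_{j=1}^{k-1}\delta_jN_{k-j}.\tag{6}$$

*Proof.* In any coloring, the vertices of $S_k$ with color at least $j$ induce a subgraph of chromatic number at least $k-j$. There are therefore at least $N_{k-j}$ of them. Summing $x_i=v_0+\sum_{j=1}^{c(i)}\delta_j$ over $S_k$ gives the cut. Dividing it by $N_k$ and applying (1) gives (6). $\square$

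### 5.2 Bounds on the Chromatic Number

Inequality (6) forces the numbers $N_k$ to grow quickly when the bound is small.

**Corollary 5** *If $s>0$ and $\sum_{j=1}^t\delta_je^{-sj}>m_v(G)-v_0$, then $\chi(G)\le t+(\ln n)/s$.*

*Proof.* Choose $k$ to minimize $N_ke^{-sk}$, so that $N_{k-j}\ge e^{-sj}N_k$ for $j<k$. If $k>t$, then (6) contradicts the hypothesis. Hence $k\le t$, and $ne^{-s\chi(G)}\ge N_ke^{-sk}\ge e^{-st}$. $\square$

A similar series bounds $m_v$ from above.

**Lemma 6** *If $\chi_f(G)\le R$, then $m_v(G)\le v_0+\sum_{j\ge1}\delta_j(1-1/R)^j$.*

*Proof.* A fractional coloring gives a random stable set that contains each vertex with probability at least $1/R$. Draw independent copies $I_0,I_1,\dots$, and color each vertex with the index of the first copy containing it. Its color is at least $j$ with probability at most $(1-1/R)^j$. Now apply (3). $\square$

## 6 Random Disjointness Graphs

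Our first examples have random sets as vertices, with disjoint sets adjacent. Their stable sets are intersecting families, meaning families in which any two members, equal or not, have a common element.

### 6.1 Intersecting Families

Fix an integer $r\ge3$ and let $p=1/r$. Let $\mu$ be the distribution of a random subset of $\{1,\dots,L\}$ that contains each element independently with probability $p$. A family is *increasing* if it is closed under taking supersets. The next lemma adapts the fingerprint method of Kleitman and Winston [12] so that it produces increasing families.

**Lemma 7** *For $L\ge2$ there is a list of at most $\exp(Le^{9p^2L})$ increasing families such that every intersecting family is contained in one of them. Each has measure at most $p+o(1)$, uniformly as $L\to\infty$.*

*Proof.* Let $\gamma=e^{-9p^2L}$. For a family $\mathcal F$, let $\mathcal M(\mathcal F)$ consist of the sets that meet every member of $\mathcal F$, and put
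$$\mathcal C(\mathcal F)=\big\{A\in\mathcal M(\mathcal F)\ \big|\ \mu\{A'\in\mathcal M(\mathcal F)\mid A\cap A'=\emptyset\}<\gamma\big\}.$$
Both families are increasing. The list consists of all $\mathcal C(\mathcal F)$ with $|\mathcal F|\le1/\gamma$. Its length is at most $(2^L+1)^{1/\gamma}\le e^{L/\gamma}$.

Let $\mathcal I$ be intersecting, so that $\mathcal I\subseteq\mathcal M(\mathcal F)$ whenever $\mathcal F\subseteq\mathcal I$. Start with $\mathcal F=\emptyset$. As long as some member of $\mathcal I$ lies outside $\mathcal C(\mathcal F)$, add it to $\mathcal F$. Each step lowers $\mu(\mathcal M(\mathcal F))$ by at least $\gamma$. The process therefore stops within $1/\gamma$ steps, with $\mathcal I\subseteq\mathcal C(\mathcal F)$.

To bound the measure of $\mathcal C=\mathcal C(\mathcal F)$, assign each element independently and uniformly to one of $r$ parts $A_1,\dots,A_r$. Each part has distribution $\mu$. The number $X$ of parts in $\mathcal C$ satisfies $X\le1+\binom X2$, so
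$$r\mu(\mathcal C)\le1+\binom r2\Pr(A_1,A_2\in\mathcal C).\tag{7}$$
For disjoint sets $A,A'$ with $u=|A|+|A'|$, we have
$$\Pr(A_1=A,\ A_2=A')=p^u(1-2p)^{L-u}\le(1-p)^{-u}\mu(A)\mu(A').$$
If $u\le4pL$, then $(1-p)^{-u}\le e^{8p^2L}$. By the definition of $\mathcal C$, the sum of $\mu(A)\mu(A')$ over disjoint ordered pairs in $\mathcal C$ is at most $\gamma$. Chernoff's inequality gives $\Pr(|A_1|+|A_2|>4pL)\le e^{-2pL/3}$. The probability in (7) is therefore at most $e^{-p^2L}+e^{-2pL/3}$, which tends to zero. $\square$

### 6.2 Bounds on the Chromatic Number

We use Harris's inequality [9]: under a product measure, the measure of an intersection of decreasing families is at least the product of their measures. Its application to unions of intersecting families is due to Kleitman [11].

**Theorem 8** *Let $0<\varepsilon<1$. For every sufficiently large real $R$, and all $n$ sufficiently large in terms of $\varepsilon$ and $R$, there is an $n$-vertex graph with $\chi_f\le R$ and $\chi\ge(1-\varepsilon)R\ln n$.*

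*Proof.* Let $\eta=\varepsilon/4$, $r=\lfloor(1-\eta)R\rfloor$ and $p=1/r$, where $R$ is large enough that $r\ge28/\eta^3$. Put
$$L=\lceil3r\eta^{-2}\ln n\rceil,\qquad k=\lfloor(1-2\eta)(r-1)\ln n\rfloor.$$
Draw $n$ sets independently from $\mu$, one for each vertex, and join two vertices when their sets are disjoint.

By Chernoff's inequality, a given set has fewer than $(1-\eta)pL$ elements with probability at most $e^{-\eta^2pL/2}\le n^{-3/2}$. So with probability tending to one, no set is this small. The vertices whose sets contain a given element form a stable set. Giving each of these $L$ stable sets the weight $1/((1-\eta)pL)$ then shows that $\chi_f\le r/(1-\eta)\le R$.

If the sets are nonempty and the graph is $k$-colorable, all $n$ sets lie in the union of some $k$ families from Lemma 7. Fix such a union. Since $1-p>e^{-1/(r-1)}$, Harris's inequality shows that for large $n$ its complement has measure at least
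$$(1-p-o(1))^k\ge e^{-k/(r-1)}\ge n^{2\eta-1}.$$
The union therefore contains all $n$ sets with probability at most $\exp(-n^{2\eta})$.

For large $n$ we have $9p^2L\le\eta\ln n$, so there are at most $\exp(kLn^\eta)$ unions. Because $kL=O(\ln^2n)$, the probability that any of them contains all the sets tends to zero. Some outcome thus has $\chi_f\le R$ and
$$\chi\ge k+1\ge(1-2\eta)\big((1-\eta)R-2\big)\ln n\ge(1-\varepsilon)R\ln n.\qquad\square$$

## 7 Word Graphs

A steep domain calls for examples in which high colors are needed only with very small probability. We now construct them.

### 7.1 Construction

Let $q,d\ge2$ be integers. Let $r_1\le\cdots\le r_{d-1}$ be positive integers that take at most $g$ distinct values, and set $r_d=r_{d-1}$. Choose sets
$$U_1\subseteq\cdots\subseteq U_d\subset(0,1),\qquad|U_i|=dr_i.$$

A *pattern* consists of breakpoints $0=t_0\le t_1\le\cdots\le t_d=1$ and letters $\ell_1,\dots,\ell_d\in\{0,\dots,q-1\}$. Its *depth* is the least $h\ge1$ for which fewer than $h$ points of $U_h$ are breakpoints. At most $d-1$ breakpoints lie in $(0,1)$, so $h\le d$. The *word* of the pattern is
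$$A=\{(u,\ell_i)\mid u\in U_h,\ 1\le i\le d,\ t_{i-1}<u<t_i\}.$$
Thus each point of $U_h$ that is not a breakpoint carries the letter of its interval. Words are nonempty because $|U_h|\ge d$.

The *word graph* $H$ has the distinct words as vertices, and two words are adjacent when they are disjoint. The depth keeps $H$ small: a word records a fine grid only if many of its breakpoints lie on the coarser grids.

### 7.2 Bounds on the Chromatic Number

We use the Lyusternik–Schnirelmann theorem [17, Theorem 2.1.1]: if at most $D$ open sets cover the unit sphere of a $D$-dimensional normed space, one of them contains two antipodal points. The way we apply it follows Bárány [2]. The encoding of interval partitions by points of a sphere follows Hobby and Rice [10].

**Theorem 9** *The word graph $H$ has the following properties.*

*(a) It has at most $(44gq)^d\,r_1\cdots r_{d-1}$ vertices.*

*(b) Its chromatic number is at least $d(q-1)+1$.*

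*(c) For every domain,*
$$m_v(H)\le\bar v_q+\sum_{i=1}^{d-1}\frac{v_{(i+1)q}}{r_1\cdots r_i}.$$

*Proof.* (a) Fix the depth $h$. The points of $U_h$ and the intervals that remain when they are removed divide $[0,1]$ into $2|U_h|+1$ cells. A word is determined by the letters and by the multiset of cells that contain $t_1,\dots,t_{d-1}$.

For each $i<h$, at least $i$ points of $U_i$ are breakpoints. We can therefore reorder $t_1,\dots,t_{d-1}$ so that the $i$th of them lies in $U_i$ for every $i<h$. For $i\ge h$, the $i$th lies in one of $2|U_h|+1\le3dr_i$ cells.

Group the indices $1,\dots,d-1$ by the value of $r_i$ and by whether $i<h$. There are at most $2g$ groups. A group of $d'$ indices with common value $r$ selects a multiset of $d'$ cells from a fixed collection of at most $3dr$ cells. The number of choices is at most
$$\binom{3dr+d'-1}{d'}\le\frac{(4dr)^{d'}}{d'!}=(8gr)^{d'}\,\frac{(d/(2g))^{d'}}{d'!}\le(8gr)^{d'}e^{d/(2g)}.$$
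The product over the groups is at most $(8eg)^dr_1\cdots r_{d-1}$. There are $dq^d\le(2q)^d$ choices of depth and letters, and $16e<44$.

(b) Let $W$ be the space of vectors in $\mathbb R^q$ with coordinate sum zero, where the coordinates are indexed by letters. Let $\Sigma$ be the unit sphere of $W^d$ under the norm $\|\xi^1\|+\cdots+\|\xi^d\|$. A point $\xi\in\Sigma$ defines breakpoints $t_i=\|\xi^1\|+\cdots+\|\xi^i\|$. For $u\in(0,1)$ and a letter $\ell$, the set
$$O(u,\ell)=\{\xi\in\Sigma\mid t_{i-1}<u<t_i\text{ and }\xi^i_\ell>0\text{ for some }i\}$$
is open. It contains no antipodal pair, because $\xi$ and $-\xi$ have the same breakpoints.

For a word $A$, let $O(A)=\bigcap_{(u,\ell)\in A}O(u,\ell)$. These open sets cover $\Sigma$. Indeed, given $\xi$, choose $\ell_i$ with $\xi^i_{\ell_i}>0$ whenever $\xi^i\ne0$, and choose it arbitrarily otherwise. The word $A$ of the resulting pattern has $\xi\in O(A)$. Furthermore, if $\xi\in O(A)$ and $-\xi\in O(A')$, then $A$ and $A'$ are disjoint and hence adjacent.

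Given a proper coloring of $H$, take the union of the sets $O(A)$ over each color class. This is an open cover of $\Sigma$ in which no set contains an antipodal pair. It therefore has more than $\dim W^d=d(q-1)$ members.

(c) Choose $u_1,\dots,u_d$ in turn, with $u_i$ uniform in $U_i\setminus\{u_1,\dots,u_{i-1}\}$. Independently choose a uniform permutation $\pi$ of the letters. In round $i$, each uncolored word that contains a pair $(u_i,\ell)$ receives color $(i-1)q+\pi(\ell)$. Words of the same color share a pair and are not adjacent.

Fix a word and a pattern of depth $h$ that produces it. For $i\le h$ we have $u_i\in U_h$, so the word survives round $i$ only if $u_i$ is a breakpoint. By the definition of depth, it cannot survive the first $h$ rounds. If $i<h$ and it has survived $i-1$ rounds, it survives round $i$ with probability at most
$$\frac{d-i}{dr_i-i+1}\le\frac1{r_i}.$$
The word is therefore colored in round $i+1$ with probability at most $1/(r_1\cdots r_i)$, and its value is then at most $v_{(i+1)q}$. Round 1 contributes at most $\bar v_q$ to its expected value. Now apply (3). $\square$

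## 8 The Choice of Domain

### 8.1 Equally Spaced Domains

Recall from Lemma 3 that $\theta$ is the bound given by all $x$-cuts and reflected cuts when $v_j=j$.

**Theorem 10** *Every $n$-vertex graph satisfies*
$$\chi\le\frac\theta2\ln\frac n\theta+\theta+2.\tag{8}$$
*As $n\to\infty$, the maxima over $n$-vertex graphs satisfy*
$$\max\frac{\chi}{\theta}=\Big(\frac12+o(1)\Big)\ln n,\qquad\max\frac{\chi}{\chi_f}=(1+o(1))\ln n.$$
*The same asymptotic formulas hold when the denominators are rounded up.*

*Proof.* Let $m=(\theta-1)/2$ and $b=\lceil\theta\rceil$. Since $\theta\le n$, inequality (8) is immediate if $\chi\le b$. So assume $\chi>b$. The graph then has an edge, and $m>0$.

Put $T_k=N_1+\cdots+N_k$. Inequality (6) says that $mN_k\ge T_{k-1}$, whence $T_k\ge(1+1/m)T_{k-1}$. Also $T_b\ge b(b+1)/2\ge m\theta$. Therefore
$$mn\ge mN_\chi\ge T_{\chi-1}\ge(1+1/m)^{\chi-1-b}\,m\theta.$$
Because $\ln(1+1/m)=\ln\frac{\theta+1}{\theta-1}\ge2/\theta$, this proves (8).

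The upper estimates for the maxima follow from (8) and (4). For the lower estimates, take the graphs of Theorem 8 with $R$ an integer. They have $\lceil\chi_f\rceil\le R$. Lemma 6 gives $m\le R-1$, and hence $\lceil\theta\rceil\le2R-1$. Their chromatic number is at least $(1-\varepsilon)R\ln n$, and $\varepsilon$ is arbitrary. $\square$

### 8.2 Domains of at Most Exponential Growth

Suppose that $s_0=\limsup_j(\ln v_j)/j$ is finite. For $s>0$ and integers $b\ge2$, define
$$\Phi(s)=v_0+\sum_{j\ge1}\delta_je^{-sj}=(1-e^{-s})\sum_{j\ge0}v_je^{-sj},\qquad\sigma(b)=\inf\{s>0\mid\Phi(s)\le\bar v_b\}.$$
The function $\Phi$ is infinite for $0<s<s_0$. For $s>s_0$ it is finite, continuous, and less than $\sup_jv_j=\lim_b\bar v_b$. It tends to $v_0$ as $s\to\infty$ and to $\sup_jv_j$ as $s\to0$. It follows that $\sigma(b)$ is positive and finite, that $\sigma(b)\ge s_0$, and that $\sigma(b)\to s_0$ as $b\to\infty$.

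**Theorem 11** *Suppose $s_0<\infty$, and let $0<\varepsilon<1$. For every sufficiently large $b$, and all $n$ sufficiently large in terms of $v$, $\varepsilon$ and $b$,*
$$(1-\varepsilon)\frac{\ln n}{\sigma(b)}\le F_v(b,n)\le(1+\varepsilon)\frac{\ln n}{\sigma(b)}.$$

*Proof.* If $0<s<\sigma(b)$, then $\sum_{j=1}^t\delta_je^{-sj}>\bar v_b-v_0$ for some $t$ independent of $n$. Corollary 5 gives $F_v(b,n)\le t+(\ln n)/s$. Taking $s$ close to $\sigma(b)$ proves the upper estimate. For the lower estimate there are two cases.

*Case 1: $s_0=0$.* Then $R=1/\sigma(b)$ tends to infinity with $b$, so Theorem 8 applies. By Lemma 6 and the continuity of $\Phi$, its graphs satisfy $m_v\le\Phi(\sigma(b))\le\bar v_b$. They have the required chromatic number.

*Case 2: $s_0>0$.* Fix $s>s_0$ and $q\ge2$. Take the word graph with $g=1$, all $r_i$ equal to $r=\lceil e^{sq}\rceil$, and $d=\lfloor\ln n/\ln(44qr)\rfloor$. It has at most $n$ vertices, and
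$$m_v(H)\le\bar v_q+\sum_{i\ge1}v_{(i+1)q}e^{-sqi}.$$
The right side is finite and independent of $n$. Since the domain is unbounded, it is at most $\bar v_b$ for all large $b$. Also $\chi(H)\ge d(q-1)$, and $(q-1)/\ln(44qr)\to1/s$ as $q\to\infty$. Because $1/s_0\ge1/\sigma(b)$, it suffices to take $s$ close to $s_0$ and $q$ large. $\square$

For example, let $v_j=j^\alpha$ with $\alpha>0$. Then $\Phi(s)\sim\Gamma(\alpha+1)s^{-\alpha}$ as $s\to0$, and $\bar v_b\sim b^\alpha/(\alpha+1)$. Hence
$$\frac1{\sigma(b)}\sim\frac{b}{\Gamma(\alpha+2)^{1/\alpha}}.$$
For large fixed $b$, the factor of 2 gained over the fractional bound becomes approximately $\sqrt6$ when the colors are numbered by squares, and $\sqrt[3]{24}$ when they are numbered by cubes.

### 8.3 Log-Convex Domains

A domain of positive numbers is *log-convex* if the ratios $v_{j+1}/v_j$ are nondecreasing. Scaling does not change $B_v$, so we may take $v_0=1$. Let
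$$\kappa(n)=\max\{k\mid v_k\le n\}.$$

**Theorem 12** *Let $v$ be a log-convex domain with $v_0=1$. Every $n$-vertex graph satisfies*
$$\chi(G)\le B_v(G)+\kappa(n).$$
*As $n\to\infty$, the maximum of $\chi(G)-B_v(G)$ over $n$-vertex graphs is $(1+o(1))\kappa(n)$.*

*Proof.* Let $b=B_v(G)$. The inequality $\sum_ix_i\ge v_{\chi-1}$ is an $x$-cut, so $v_{\chi-1}\le n\,m_v(G)\le nv_{b-1}$. Log-convexity gives $v_{\chi-1}\ge v_{b-1}v_{\chi-b}$. Thus $v_{\chi-b}\le n$, which is the first assertion.

For the second, fix an integer $g\ge2$. Choose $q\ge g$ with $v_1^q\ge(176gq)^g$, which is possible because $v_1>1$. Let
$$d=\left\lfloor\frac{\kappa(n)/q-1}{1+2/g}\right\rfloor,\qquad R_i=\frac{v_{(i+1)q}}{v_{iq}},\qquad Q=R_d^{1/g}.$$
Here $d\ge2$ for large $n$. The numbers $R_i$ are nondecreasing and at least $v_1^q$, so $Q\ge176gq$.

For $1\le i<d$, let $Q_i$ be the least of $Q,Q^2,\dots,Q^g$ that is at least $R_i$, and set $r_i=\lceil2Q_i\rceil$. These integers are nondecreasing, take at most $g$ values, and satisfy
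$$2R_i\le r_i\le4QR_i.$$
Let $H$ be the corresponding word graph. By Theorem 9(a) and log-convexity, its number of vertices is at most
$$(176gqQ)^dv_{dq}\le Q^{2d}v_{dq}=R_d^{2d/g}v_{dq}\le v_{(d+\lceil2d/g\rceil)q}\le v_{\kappa(n)}\le n.$$
Since $r_1\cdots r_i\ge2^iv_{(i+1)q}/v_q$, Theorem 9(c) gives $m_v(H)\le2v_q$. So $B_v(H)$ is bounded independently of $n$. Theorem 9(b) now yields
$$\chi(H)-B_v(H)\ge\frac{1-1/g}{1+2/g}\,\kappa(n)-O(1).$$
Because $\kappa(n)\to\infty$ and $g$ is arbitrary, the theorem follows. $\square$

In particular, when the colors are numbered $1,2,4,8,\dots$, the bound is always within $\log_2n$ of the chromatic number. The coefficient of $\log_2n$ cannot be reduced.

### 8.4 Arbitrary Domains

By Lemma 2, a graph with $B_v\le2$ has $\chi_f\le2$ and is bipartite. We show that a bound of 3 already permits arbitrarily large chromatic numbers, whatever the domain.

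For large $n$, let $\psi(n)$ be the largest positive integer $k\le\ln n$ such that
$$v_j\le n^{j/k},\qquad j=1,\dots,k.$$
Each fixed $k$ eventually qualifies, so $\psi(n)\to\infty$.

**Theorem 13** *For every domain and every fixed $b\ge3$, we have $F_v(b,n)=\Theta(\psi(n))$. The implied constants depend on $v$ and $b$.*

*Proof.* Suppose $B_v(G)\le b$, and let $k=\psi(n)+1$. Choose a constant $C\ge e$ such that $t-v_0\ge\bar v_b\sqrt t$ for all $t\ge C$. If $k>\ln n/\ln C$, then (4) and Lemma 2 give $\chi\le b(1+\ln n)=O(k)$.

Otherwise $k\le\ln n/\ln C\le\ln n$. By the maximality of $\psi(n)$, some $j$ with $1\le j\le k$ has $v_j>n^{j/k}\ge C$. For $i\ge1$ with $i+j\le\chi$, inequality (6) gives $\bar v_bN_{i+j}\ge(v_j-v_0)N_i$. Hence
$$N_{i+j}\ge n^{j/(2k)}N_i.$$
Iterating from $N_1=1$ shows that $j\lfloor(\chi-1)/j\rfloor\le2k$, and so $\chi\le3k$. This proves the upper estimate.

For the lower estimate, write $\psi=\psi(n)$. Choose a constant $C_1>1$ with $1/(C_1-1)\le\bar v_3-\bar v_2$, and let $r=\lceil C_1n^{4/\psi}\rceil$. Since $n^{1/\psi}\ge e$, there is a constant $C_2\ge4$ with $88r\le n^{C_2/\psi}$.

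Take the word graph with $q=2$, $g=1$, all $r_i=r$, and $d=\lfloor\psi/C_2\rfloor$, which is at least 2 for large $n$. It has at most $n$ vertices and chromatic number at least $d+1>\psi/C_2$. For $1\le i<d$ we have $2(i+1)\le\psi$, and so $v_{2(i+1)}\le n^{2(i+1)/\psi}\le n^{4i/\psi}$. Theorem 9(c) gives
$$m_v(H)\le\bar v_2+\sum_{i\ge1}C_1^{-i}\le\bar v_3.$$
Thus $B_v(H)\le3$. $\square$

## 9 Conclusion

The numbers given to the colors determine how much finite-domain cuts can prove. Equally spaced numbers halve the worst-case ratio left by the fractional chromatic number. Geometric numbers reduce the gap to a logarithmic additive error, and steeper log-convex domains reduce it further, at the price of larger coefficients. No fixed domain makes the error bounded.

For irregular domains of faster than exponential growth, we have determined only the order of magnitude, and the leading constant remains open. On the computational side, the $x$-cuts of [3] are stated for arbitrary domain values. It would be useful to test whether a moderately steep domain improves the bounds that those particular families deliver.
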